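# Margins Decide How Far a Smooth Path to Gradient Equilibrium Must Stray

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum smooths the iterates of online gradient descent while preserving gradient equilibrium, and in experiments it also follows the original iterates closely. We ask whether smoothness, equilibrium, and closeness can be guaranteed together. For convex Lipschitz losses in one dimension they can, and heavy ball does so. In two dimensions no method can, even with the losses known in advance. For generalized linear losses, we determine the minimax tradeoff over every feature set, up to universal constants. The unavoidable equilibrium error is given by the largest classification margin among the features that lies below a certain resolution. Consequently, a smooth path can keep equilibrium at bounded distance from gradient descent if and only if there are finitely many feature directions. For unrestricted features, the product of distance, smoothness penalty, and equilibrium error is of order $\eta^2L^3$, where $\eta$ is the step size and $L$ the Lipschitz constant. A moving average with a max-margin correction attains the tradeoff, and can stay exponentially closer to gradient descent than heavy ball does.

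## 1 Introduction

Iterates $(\theta_t)$ are in *gradient equilibrium* (GEQ) for losses $(\ell_t)$ with subgradients $(g_t)$ if

$$
\frac1T\sum_{t=1}^T g_t(\theta_t)\to0 .
$$

This criterion, due to Angelopoulos et al. (2025), expresses long-run coverage for quantile loss and long-run unbiasedness for squared loss. Online gradient descent (GD) attains it under mild conditions, but along a jagged path. Romano et al. (2026) showed that momentum methods such as heavy ball retain the guarantee with much smaller second differences.

Their experiments display a third property, which their theory leaves unexplained: the heavy ball path runs along the GD path. This is what makes it a smoothed version of GD. A user who has tuned GD to follow the data wants the jitter removed and the forecasts otherwise left alone. The only bound given for the distance between the two paths grows linearly in time (their Lemma A.3). Averaging the GD iterates after the fact keeps the distance bounded, but can destroy equilibrium (their Appendix B.5). This suggests a question.

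> *How close to gradient descent can a smooth path stay without losing gradient equilibrium?*

The answer depends on the geometry of the features, as an informal example shows. Consider median regression with the two features $(\pm\sqrt{1-\mu^2},\mu)$, where $\mu$ is small. The responses can send GD on short excursions, against one feature and then against the other. A smooth path cuts the corners of these excursions, and so picks up gradients that GD does not. The extra gradients can cancel horizontally, but each contributes a vertical component of order $\mu$. To avoid them, the path must shift vertically by about $1/\mu$ times the depth of an excursion. It must therefore accept either a bias proportional to $\mu$ or a distance proportional to $1/\mu$.

Here $\mu$ is the margin of the two features. We prove that sets of small positive margin are the only obstruction, in every dimension.

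**Contributions summary.**

- We characterize the minimax equilibrium error under distance and smoothness budgets, for every feature set, with constants free of the dimension (Section 3.1).
- We give a method attaining this error. It can smooth any online path with bounded steps (Section 3.2).
- We show that the obstruction persists for paths chosen in hindsight, and for squared loss (Sections 3.3 and 3.4).
- We prove that heavy ball stays uniformly and optimally close to GD in one dimension and for disjoint groups. In general it drifts away at the exact rate $\sqrt T$, and for nested groups it is exponentially suboptimal (Section 4).

**Related work.** The closest work is Romano et al. (2026), whose smoothness penalty, class of momentum methods, and auxiliary sequence we use. Their tradeoff involves equilibrium and smoothness alone. Quantile regression with features arises in group-conditional versions of the online conformal method of Gibbs and Candès (2021); see Angelopoulos et al. (2025) and Ramalingam et al. (2025).

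Wang et al. (2024) compare stochastic gradient descent with and without momentum at small step sizes. Bassily et al. (2020) show that two runs of subgradient descent on nonsmooth convex losses can separate at rate $\sqrt T$, and the proof of Proposition 4.1(i) follows their monotonicity argument. These results concern particular algorithms, while our lower bounds apply to all smooth paths. The recursion in Section 4 is of the kind studied in the perceptron cycling theorem (Block and Levin, 1970), although we do not use that theorem.

One version of our method is an approachability strategy in the sense of Blackwell (1956); Lee et al. (2026) relate approachability to GEQ in general. The other borrows the idea of cycle canceling from network flows (Klein, 1967). For finitely many features, the reciprocal of the smallest positive margin is a Hoffman constant (Peña et al., 2021).

## 2 Smoothing near gradient descent

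**Losses.** All norms are Euclidean unless marked. Let $X\subset\mathbb R^d$ be a nonempty set of unit vectors with $X=-X$. We consider losses

$$
\ell_t(\theta)=\varphi_t(x_t^\top\theta),\qquad x_t\in X,\qquad \varphi_t\text{ convex and }L\text{-Lipschitz},
$$

each with a fixed choice of subgradient. Feature lengths are absorbed into $\varphi_t$. This class includes quantile and logistic regression. The reference path is gradient descent,

$$
u_1=0,\qquad u_{t+1}=u_t-\eta g_t(u_t),
$$

whose steps have length at most $\lambda=\eta L$.

Let $(\theta_t)$ be any other path. By convexity, after flipping the sign of $x_t$ if necessary,

$$
g_t(\theta_t)-g_t(u_t)=a_tx_t,\qquad 0\le a_t\le\bar a,\qquad a_t>0\ \Rightarrow\ x_t^\top(\theta_t-u_t)\ge0, \tag{1}
$$

where $\bar a=2L$. Our upper bounds use convexity only through (1). When $X$ is the whole sphere, (1) holds for arbitrary convex $L$-Lipschitz losses, since subgradients are monotone. Write $W_t=\sum_{k=1}^ta_kx_k$, with $W_t=0$ for $t\le0$.

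**Three criteria.** The smoothness penalty, distance, and excess error of $(\theta_t)$ are

$$
P_T=\frac1{T-2}\sum_{t=2}^{T-1}\|\theta_{t+1}-2\theta_t+\theta_{t-1}\|,\qquad
R_T=\max_{t\le T}\|\theta_t-u_t\|,\qquad
E_T=\frac{\|W_T\|}{T}.
$$

Whenever GD is in gradient equilibrium, $(\theta_t)$ is too if and only if $E_T\to0$.

An online method chooses $\theta_t$ as a function of $\ell_1,\dots,\ell_{t-1}$. Call it $(r,s)$-*admissible* if $R_T\le r$ and $P_T\le s$ for all $T\ge3$ and all loss sequences. We study

$$
E^*(r,s)=\inf_{(r,s)\text{-admissible methods}}\ \ \sup_{\text{losses}}\ \limsup_{T\to\infty}E_T,
$$

with $\inf\emptyset=\infty$. The natural unit of distance is

$$
\Lambda=\lambda^2/s .
$$

Up to a constant, this is the braking distance of a path with speed $\lambda$ and acceleration $s$.

**Margins.** The *margin* of $S\subset X$ is $\mu(S)=\inf\{\|z\|:z\in\operatorname{conv}S\}$, with $\mu(\emptyset)=\infty$. Since $X$ is symmetric, its subsets can be read as labeled samples, and $\mu(S)$ is their usual classification margin. For $\varepsilon>0$, define

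$$
\omega_X(\varepsilon)=\sup\{\mu(S):S\subset X\text{ finite},\ \mu(S)<\varepsilon\},\qquad
\mu_X=\inf\{\mu(S):S\subset X\text{ finite},\ \mu(S)>0\}.
$$

An antipodal pair has margin zero, so $0\le\omega_X(\varepsilon)\le\varepsilon$. Also, $\omega_X(\varepsilon)=0$ if and only if $\varepsilon\le\mu_X$.

## 3 The distance–smoothness–GEQ frontier

### 3.1 Main result

Set $c_0=2^{-11}$ and $C_0=14$; we have not optimized these constants. All proofs are in the appendices.

**Theorem 3.1.** *For every $d$ and $X$, every $0<s\le c_0\lambda$, and every $r\ge C_0\Lambda$,*

$$
\frac L8\,\omega_X\!\Big(\frac{c_0\Lambda}{r}\Big)\ \le\ E^*(r,s)\ \le\ 2L\,\omega_X\!\Big(\frac{C_0\Lambda}{r}\Big).
$$

*The lower bound holds for all $r>0$.*

Thus a distance budget $r$ handles all margins above a resolution of order $\Lambda/r$. The largest margin below that resolution determines the bias.

**Corollary 3.2.** *Let $0<s\le c_0\lambda$.*

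1. *If $X$ is finite, then $E^*(r,s)=0$ for $r\ge C_0\Lambda/\mu_X$, and $E^*(r,s)>0$ for $r<c_0\Lambda/\mu_X$.*
2. *If $X$ is infinite, then $E^*(r,s)>0$ for every $r$.*
3. *If $X$ is the unit sphere, $d\ge2$, and $r\ge C_0\Lambda$, then*
$$
\frac{c_0}{8}\,\eta^2L^3\ \le\ r\cdot s\cdot E^*(r,s)\ \le\ 2C_0\,\eta^2L^3 .
$$

Part 2 already applies to regression with an intercept and one continuous covariate.

### 3.2 Margin-corrected smoothing

The method behind the upper bound starts from a moving average of the reference path. It then adds a slowly varying offset, which keeps $x^\top\theta_t$ below $x^\top u_t$ for all $x$ in a *protected set* $S_t$. By (1), no excess accrues along a feature once it has been protected for long enough. The margin of $S_t$ determines how large the offset must be.

> **Algorithm 1.** Fix an integer $D\ge1$ and $\varepsilon\in(0,1]$, and let $M=\lceil D/\sqrt\varepsilon\,\rceil$. Set $v_0=u_1$, and set $S_t=\emptyset$ and $n_t=0$ for $t\le0$. For $t=1,2,\dots$:
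>
> 1. Update the average: $v_t=v_{t-1}+(u_t-v_{t-1})/D$.
> 2. Choose $S_t\subset X$ with $\mu(S_t)\ge\varepsilon$, by one of the rules below.
> 3. Let $n_t=z/\|z\|$, where $z$ is the point of least norm in $\overline{\operatorname{conv}}\,S_t$. If $S_t=\emptyset$, let $n_t=0$.
> 4. Play $\displaystyle\theta_t=v_t-\frac{D\lambda}{\varepsilon}\cdot\frac1{M^2}\sum_{i,j=0}^{M-1}n_{t-i-j}$.

**Cap rule.** Protect the features aligned with the accumulated excess:

$$
S_t=\{x\in X:\ x^\top W_{t-1}>\omega_X(\varepsilon)\|W_{t-1}\|\}.
$$

**Ledger rule.** For finite $X$, keep a balance $b(x)\ge0$ for each feature, initially zero, and let $S_t$ be the support of $b$ at the start of round $t$. After the round, add $a_t$ to $b(x_t)$. Then repeat the following cancellation while the support $S$ has margin less than $\varepsilon$. Choose convex weights $p$ on $S$ with $\|\sum_xp(x)x\|=\mu(S)$, and subtract from $b$ the largest multiple of $p$ that keeps $b$ nonnegative. Each cancellation shrinks the support, so the loop ends.

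**Proposition 3.3.** *Let $(u_t)$ be any online path with steps of length at most $\lambda$, and let the losses satisfy (1). Both rules produce sets of margin at least $\varepsilon$, and Algorithm 1 satisfies*

$$
\|\theta_t-u_t\|\le\frac{2D\lambda}{\varepsilon}\quad(t\ge1),\qquad
\|\theta_{t+1}-2\theta_t+\theta_{t-1}\|\le\frac{6\lambda}{D}\quad(t\ge2).
$$

*Moreover, for every $T$,*

$$
E_T\le\bar a\Big(\omega_X(\varepsilon)+\sqrt{\frac{8M}{T}}\Big)\quad\text{(cap rule)},\qquad
E_T\le\bar a\Big(\omega_X(\varepsilon)+\frac{M|X|}{T}\Big)\quad\text{(ledger rule)}.
$$

For finite $X$ and $\varepsilon=\mu_X$, the smoothed path therefore inherits the average gradient of the reference path up to $O(1/T)$, on every loss sequence. No restorativity condition is needed.

### 3.3 Lower bounds

The lower bounds use only median regression, $\ell_t(\theta)=L|y_t-x_t^\top\theta|$, with bounded responses. In this subsection, fix $r>0$, a multiple $D\ge8$ of four, and a finite set $S\subset X$ whose margin $\mu$ satisfies

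$$
0<\mu\le\frac{D\lambda}{8r}. \tag{2}
$$

**Proposition 3.4.** *An adaptive adversary using features in $S$ can ensure the following for every $T=2DN$ with integer $N\ge4$. The gradients of GD sum to zero over the first $T$ rounds, and*

$$
R_T\le r\quad\text{and}\quad P_T\le\frac{\lambda}{128D}\qquad\Longrightarrow\qquad E_T\ge\frac{L\mu}{8}.
$$

Because GD is in exact equilibrium here, $E_T$ is the GEQ error of $(\theta_t)$ itself. The implication holds for every realized path, so it also covers randomized methods. At the cost of factors of $d$, it extends to paths chosen with full knowledge of the future.

**Proposition 3.5.** *There is a fixed periodic loss sequence with features in $S$ that has the following property. Whenever $T$ is a multiple of twice the period, the gradients of GD sum to zero, and every path $\theta_1,\dots,\theta_T$ satisfies*

$$
R_T\le r\quad\text{and}\quad P_T\le\frac{\lambda}{256Dd^2}\qquad\Longrightarrow\qquad E_T\ge\frac{L\mu}{8d}.
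$$

### 3.4 Squared loss

The obstruction does not depend on the kink in the quantile loss. Define $E^*_{\rm sq}$ in the same way as $E^*$, but for losses $\frac12(y_t-x_t^\top\theta)^2$ with $x_t\in X$ whose GD residuals satisfy $|y_t-x_t^\top u_t|\le L$.

**Proposition 3.6.** *For $0<s\le c_0\lambda$ and $r\ge C_0\Lambda$,*

$$
c_0\Lambda\,\omega_X(c_0\Lambda/r)\ \le\ E^*_{\rm sq}(r,s)\ \le\ r\,\omega_X(C_0\Lambda/r),
$$

*and the lower bound holds for all $r>0$. In particular, parts 1 and 2 of Corollary 3.2 also hold for squared loss.*

### 3.5 Overlapping groups

In multigroup calibration or debiasing with $d$ groups, the features are membership patterns $w\in\{0,1\}^d\setminus\{0\}$. Suppose the permitted patterns span $\mathbb R^d$, and let $X$ consist of the vectors $\pm w/\|w\|$. Let $\chi$ be the largest absolute entry of $G^{-1}$, over all invertible $d\times d$ matrices $G$ whose rows are permitted patterns.

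**Lemma 3.7.** *We have $\chi\le1/\mu_X\le d^2\chi$.*

By Corollary 3.2, the distance needed to keep equilibrium is of order $\Lambda/\mu_X$. This varies widely with the group structure.

- For disjoint groups, $\mu_X=1/\sqrt d$, and the distance is of order $\sqrt d\,\Lambda$.
- For a totally unimodular pattern matrix, $\chi=1$, and the distance is at most $C_0d^2\Lambda$. Nested groups are an example.
- If all patterns are permitted, the distance is $d^{(1/2+o(1))d}\Lambda$. Here we use the theorem of Alon and Vu (1997) that the largest possible entry of the inverse of an invertible $d\times d$ binary matrix has absolute value $d^{(1/2+o(1))d}$.

## 4 Heavy ball and generalized momentum

We now locate momentum relative to this frontier. Following Romano et al. (2026), consider updates $\theta_{t+1}=\theta_t-\sum_{k\le t}\gamma_{tk}g_k(\theta_k)$ from $\theta_1=0$, with nonnegative weights satisfying

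$$
\sum_{j\ge k}\gamma_{jk}=\eta\quad\text{for all }k,\qquad
\sum_{k<t}\sum_{j\ge t}\gamma_{jk}\le\delta\quad\text{for all }t.
$$

Let $K=1+\delta/\eta$. Heavy ball has $\gamma_{tk}=\eta(1-\beta)\beta^{t-k}$, so $\delta=\eta\beta/(1-\beta)$ and $K=1/(1-\beta)$. Nesterov momentum also belongs to this class.

**Proposition 4.1.** *Every such method satisfies the following.*

*(i) For arbitrary convex $L$-Lipschitz losses, $E_T\le2L\sqrt{K/T}$ and $R_T\le K\lambda+2\lambda\sqrt{KT}$.*

*(ii) If $X=\{\pm e_1,\dots,\pm e_d\}$, and in particular if $d=1$, then $E_T\le2KL\sqrt d/T$ and $R_T\le3K\lambda\sqrt d$.*

By (i), momentum reaches gradient equilibrium on a convex Lipschitz sequence if and only if GD does. Part (ii) replaces the linearly growing distance bound with a constant. It accounts for the agreement of both iterates and errors in the quantile experiment of Romano et al. (2026).

The second differences of heavy ball are at most $2(1-\beta)\lambda$, so it meets the budget $s$ when $K\lambda=2\Lambda$. Part (ii) then gives $R_T\le6\Lambda/\mu_X$, which is optimal up to a universal constant. Part (i) gives $R_TE_T\le12L\Lambda$ for $T\ge K$. These bounds lie on the hyperbola of Corollary 3.2, with the error falling as the distance grows. The growth does occur.

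**Corollary 4.2.** *Let $X$ be the unit sphere with $d\ge2$, and consider heavy ball with $K\ge2^{11}$. Once $T/K$ exceeds a universal constant, the worst-case value of $R_T$ is within universal constant factors of $\lambda\sqrt{KT}$.*

For overlapping groups, heavy ball can be far from optimal.

**Proposition 4.3.** *Consider $d$ nested groups, with patterns $w_j=e_1+\dots+e_j$ for $1\le j\le d$. For heavy ball with any $\beta\in(0,1)$, the supremum of $R_T$ over all $T$ and all loss sequences is at least $2^{d-1}\lambda\beta/(1-\beta)$.*

On suitable linear losses, heavy ball has penalty $2(1-\beta)\lambda/(1+\beta)$ (Romano et al., 2026, Appendix B.1–B.2). Meeting a budget $s\le c_0\lambda$ thus requires $1-\beta\le s/\lambda$. The worst-case distance of heavy ball is then at least $2^{d-2}\Lambda$, whereas Algorithm 1 keeps equilibrium within distance $C_0d^2\Lambda$.

## 5 Discussion

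The close agreement between momentum and gradient descent is guaranteed for convex Lipschitz losses with a scalar parameter or disjoint groups. With richer features, every smoothing method that keeps equilibrium must allow a distance inversely proportional to the smallest positive margin. With infinitely many feature directions, no finite distance suffices.

Several quantitative questions remain. The constants in Theorem 3.1 are far apart, and we do not claim that the transient terms in Proposition 3.3 are optimal. For squared loss we have found where the error vanishes, but our bounds on its nonzero values do not match. Finally, all of our results are worst-case, and the construction for Proposition 4.3 takes a very long time. It would be useful to learn how much of the separation appears on real multigroup data.

## A Proofs for Section 3 and related results

### A.1 Support vectors

We use the standard fact that the point $z$ of least norm in a closed convex set satisfies $x^\top z\ge\|z\|^2$ for every $x$ in the set.

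**Lemma A.1.** *Let $S$ be finite and nonempty, with margin $\mu>0$. There are a unit vector $n$, linearly independent $x^1,\dots,x^k\in S$, and convex weights $p_i$ such that $n^\top x^i=\mu$ for all $i$ and $\sum_ip_ix^i=\mu n$. Consequently,*

$$
\max_i\ q^\top x^i\ge-\mu\|q\|\qquad\text{for all }q\in\mathbb R^d. \tag{3}
$$

*Proof.* Write the point of least norm in $\operatorname{conv}S$ as $\mu n$. By Carathéodory's theorem, it is a convex combination of affinely independent $x^i\in S$ with positive weights $p_i$. Each $n^\top x^i$ is at least $\mu$, and their weighted average is $\mu$, so all equal $\mu$. Affinely independent points in a hyperplane that avoids the origin are linearly independent. Finally, $\sum_ip_i\,q^\top x^i=\mu\,q^\top n\ge-\mu\|q\|$. ∎

### A.2 Proof of Proposition 3.3

Abbreviate $\omega=\omega_X(\varepsilon)\le1$.

**Margins.** The ledger rule has $\mu(S_t)\ge\varepsilon$ by construction. Under the cap rule, $S_t$ is empty if $W_{t-1}=0$. Otherwise, taking inner products with $W_{t-1}/\|W_{t-1}\|$ shows that each finite subset of $S_t$ has margin strictly greater than $\omega$. By the definition of $\omega$, that margin is at least $\varepsilon$. Every point of $\operatorname{conv}S_t$ lies in the hull of a finite subset, so $\mu(S_t)\ge\varepsilon$. Under either rule, it follows that $x^\top n_t\ge\varepsilon$ for all $x\in S_t$.

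**Distance.** Since $u_t-v_t=(1-1/D)(u_t-v_{t-1})$, induction gives

$$
\|u_t-v_{t-1}\|\le D\lambda,\qquad\|u_t-v_t\|\le(D-1)\lambda,\qquad\|v_t-v_{t-1}\|\le\lambda .
$$

Hence $\|\theta_t-u_t\|\le(D-1)\lambda+D\lambda/\varepsilon\le2D\lambda/\varepsilon$.

**Smoothness.** The second difference of $v$ centered at $t$ is $[(u_{t+1}-u_t)-(v_t-v_{t-1})]/D$, which has norm at most $2\lambda/D$. The second difference of the double average is

$$
(n_{t+1}-2n_{t+1-M}+n_{t+1-2M})/M^2,
$$

which has norm at most $4\varepsilon/D^2$. Multiplying the latter by $D\lambda/\varepsilon$ and adding gives $6\lambda/D$.

**Protection.** If $x_t\in S_k$ for all $k\in[t-2M+2,t]$, then $x_t^\top(\theta_t-u_t)\le(D-1)\lambda-D\lambda<0$. By (1),

$$
a_t>0\quad\Longrightarrow\quad x_t\notin S_k\ \text{ for some }k\in[t-2M+2,t]. \tag{4}
$$

**Excess under the cap rule.** Suppose $a_t>0$, and take $k$ as in (4). Then $x_t^\top W_{k-1}\le\omega\|W_{k-1}\|$; for $k\le0$ both sides are zero. Since $\|W_t-W_{k-1}\|\le2M\bar a$, we get $x_t^\top W_t\le\omega\|W_t\|+4M\bar a$. Thus

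$$
\|W_{t-1}\|^2=\|W_t\|^2-2a_tx_t^\top W_t+a_t^2\ \ge\ (\|W_t\|-a_t\omega)^2-8M\bar a^2 .
$$

It follows that

$$
\|W_t\|\le\bar a\omega+\sqrt{\|W_{t-1}\|^2+8M\bar a^2},
$$

which also holds when $a_t=0$. For nonnegative $p,q,c$ we have $\sqrt{(p+q)^2+c}\le p+\sqrt{q^2+c}$. Induction therefore gives $\|W_T\|\le\bar a\omega T+\bar a\sqrt{8MT}$.

**Excess under the ledger rule.** A cancellation that subtracts $\tau p$ removes total balance $\tau$. It changes $\sum_xb(x)x$ by a vector of norm $\tau\mu(S)$, which is at most $\tau\omega$ because $\mu(S)<\varepsilon$. Total deposits through round $T$ are at most $\bar aT$. With $b$ denoting the balances at the start of round $T+1$, we obtain

$$
\|W_T\|\le\bar a\omega T+\sum_xb(x).
$$

Fix $x\in S_{T+1}$, and let $k\le T$ be the last round with $x\notin S_k$. Such a round exists because $S_1=\emptyset$. The balance of $x$ is zero at the start of round $k$, and by (4) it receives no deposit in any round $t$ with $k+2M-1\le t\le T$. Hence $b(x)\le2M\bar a$. The set $S_{T+1}$ has positive margin, so it contains no antipodal pair and has at most $|X|/2$ elements. Thus $\sum_xb(x)\le\bar aM|X|$. ∎

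### A.3 Excursions

Assume (2), and take $n,x^1,\dots,x^k$ from Lemma A.1. An *excursion along* $x\in\{x^1,\dots,x^k\}$ is a block of $2D$ rounds with feature $x$, starting with GD at the origin. Index its rounds by $j=1,\dots,2D$, and set

$$
h_j=\min\{j-1,\ 2D+1-j\},\qquad
y_j=\begin{cases}-h_j\lambda-2r,&j\le D,\\-h_j\lambda+\lambda/2,&j>D.\end{cases}
$$

By induction, $u_j=-h_j\lambda x$, and the GD gradient is $Lx$ for $j\le D$ and $-Lx$ for $j>D$. Thus these gradients sum to zero, and GD returns to the origin after the block.

Consider a path within distance $r$ of GD. For $j\le D$, it also has gradient $Lx$. For $j>D$, its excess gradient is a nonnegative multiple of $x$, equal to $2Lx$ whenever $x^\top\theta_j>y_j$.

Call the $D/2$ rounds $j=D+1,\dots,3D/2$ the *trough*. There we have $y_j<-D\lambda/2$. Call a trough round *charged* if $x^\top\theta_j\ge-D\lambda/2$. Since $n^\top x=\mu$, any concatenation of excursions satisfies

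$$
\|W_T\|\ge n^\top W_T\ge2L\mu\cdot\#\{\text{charged rounds}\}. \tag{5}
$$

### A.4 Proof of Proposition 3.4

The adversary plays a sequence of excursions, the first along $x^1$. For each later block, use the local indices above, so that $\theta_{-1}$ and $\theta_0$ are the last two plays of the preceding block. Define the extrapolation $q_j=\theta_0+j(\theta_0-\theta_{-1})$ for real $j$. Let $j^*$ be the midpoint of the trough. The adversary chooses the feature $x\in\{x^1,\dots,x^k\}$ that maximizes $x^\top q_{j^*}$.

Suppose $R_T\le r$ and $P_T\le\lambda/(128D)$. For each block after the first, let

$$
Q=\sum_{j=0}^{2D-1}\|\theta_{j+1}-2\theta_j+\theta_{j-1}\| .
$$

Summing the second differences twice gives

$$
\|\theta_j-q_j\|\le2DQ,\qquad j=0,\dots,2D. \tag{6}
$$

At $j=0$ and $j=2D$, the GD iterate has norm $\lambda$, so $\|\theta_j\|\le r+\lambda$. By (6) and convexity of the norm, $\|q_j\|\le r+\lambda+2DQ$ throughout $[0,2D]$. Now (3), (2), $\mu\le1$, and $D\ge8$ give

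$$
x^\top q_{j^*}\ge-\mu(r+\lambda+2DQ)\ge-\frac{D\lambda}{4}-2DQ. \tag{7}
$$

Different blocks involve different second differences, so

$$
\sum_{\text{blocks }2,\dots,N}Q\le TP_T\le\frac{N\lambda}{64}. \tag{8}
$$

Call a block *calm* if $Q\le\lambda/16$. By (8), at least $N-1-N/4\ge N/2$ blocks are calm. In a calm block, (7) gives $x^\top q_{j^*}\ge-3D\lambda/8$. Because $x^\top q_j$ is affine in $j$, the same bound holds at the $D/4$ trough rounds on one side of $j^*$. By (6), all of those rounds are charged.

There are therefore at least $ND/8=T/16$ charged rounds, and (5) gives $E_T\ge L\mu/8$. ∎

### A.5 Proof of Proposition 3.5

Repeat the excursions along $x^1,\dots,x^k$ in cyclic order. The period is $2Dk$, and $k\le d$. Divide $T=4DkN$ rounds into $N$ windows of two periods each, and consider a path satisfying the two hypotheses.

For a window, let $Q$ be the sum of the norms of the second differences centered at its interior rounds. The sum of $Q$ over all windows is at most $TP_T\le N\lambda/(64k)$. Hence at least $N/2$ windows have $Q\le\lambda/(32k)$.

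Fix such a window, and let $q_t$ be the affine function that agrees with $\theta_t$ at its first two rounds. Throughout the window, $\|\theta_t-q_t\|\le4DkQ\le D\lambda/8$.

We claim that some trough in this window is charged at every round. Suppose not. Then for each $i$, there is a round in each of the two periods at which $q_t^\top x^i<-3D\lambda/8$. By affinity, this inequality also holds at the first round $t_0$ of the second period. Thus $\theta_{t_0}^\top x^i<-D\lambda/4$ for all $i$. But $u_{t_0}=0$, so $\|\theta_{t_0}\|\le r$. By (3) and (2), some $i$ has $\theta_{t_0}^\top x^i\ge-D\lambda/8$, a contradiction.

There are therefore at least $ND/4=T/(16k)$ charged rounds, and (5) completes the proof. ∎

### A.6 Proofs of Theorem 3.1 and Corollary 3.2

For the upper bound, apply Proposition 3.3 with the cap rule, $D=\lceil6\lambda/s\rceil\le7\lambda/s$, and $\varepsilon=C_0\Lambda/r$. The penalty is at most $s$, the distance is at most $14\Lambda/\varepsilon=r$, and $\limsup E_T\le2L\omega_X(\varepsilon)$.

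For the lower bound, let $D=4\lfloor\lambda/(512s)\rfloor$. Whenever $s\le2^{-10}\lambda$,

$$
D\ge8,\qquad\frac{\lambda}{256s}\le D\le\frac{\lambda}{128s}. \tag{9}
$$

Every finite $S$ with $0<\mu(S)<c_0\Lambda/r$ then satisfies (2). Against any admissible method, the adversary of Proposition 3.4 generates an infinite loss sequence with $\limsup E_T\ge L\mu(S)/8$. Taking the supremum over $S$ proves the theorem.

For the corollary, part 1 holds because finite $X$ has $0<\mu_X\le1$, and $\omega_X(\varepsilon)=0$ exactly when $\varepsilon\le\mu_X$. If $X$ is infinite, it contains distinct points $x,x'$ that are arbitrarily close. The set $\{x,-x'\}$ has margin $\|x-x'\|/2$, so $\mu_X=0$, which proves part 2. On the sphere with $d\ge2$, such sets realize every margin in $[0,1]$. Hence $\omega_X(\varepsilon)=\varepsilon$ for $\varepsilon\le1$, which proves part 3. ∎

### A.7 Proof of Proposition 3.6

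For squared loss, $g_t(\theta_t)-g_t(u_t)=x_tx_t^\top(\theta_t-u_t)$, so (1) holds with $a_t\le\|\theta_t-u_t\|$. The distance bound of Proposition 3.3 was proved without (1). With the parameters of Appendix A.6, we may therefore take $\bar a=r$, which gives the upper bound.

For the lower bound, take $D$ as in (9) and a finite $S$ with margin $0<\mu<c_0\Lambda/r$. Change the responses in an excursion to $y_j=-h_j\lambda-L$ for $j\le D$ and $y_j=-h_j\lambda+L$ for $j>D$. The GD path is unchanged, and its residuals have magnitude $L$. Use the adversary of Appendix A.4, now with $j^*=D+1/2$. For any admissible method, (6)–(8) hold as before.

We have $\sum_jh_j=D^2$ and $\sum_jq_j=2Dq_{j^*}$, with sums over $j=1,\dots,2D$. Each block after the first thus contributes to $n^\top W_T$ the amount

$$
\mu\sum_{j=1}^{2D}(x^\top\theta_j+h_j\lambda)\ \ge\ \mu\big(2D\,x^\top q_{j^*}-4D^2Q+D^2\lambda\big)\ \ge\ \mu D^2\Big(\frac\lambda2-8Q\Big).
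$$

Sum over blocks, apply (8), divide by $T=2DN$, and let $N\to\infty$. This gives $\limsup E_T\ge3\mu D\lambda/16\ge c_0\Lambda\mu$. Taking the supremum over $S$ finishes the proof. ∎

### A.8 Proof of Lemma 3.7

Take $G$, with rows $w_1,\dots,w_d$, such that row $j$ of $G^{-1}$ has an entry of magnitude $\chi$. Then $e_j=\sum_i(G^{-1})_{ji}w_i$. Give each $w_i/\|w_i\|$ the sign of its coefficient, omitting those with coefficient zero. The resulting set is linearly independent, so its margin is positive. Its convex hull contains $e_j$ divided by $\sum_i|(G^{-1})_{ji}|\,\|w_i\|\ge\chi$. Hence $\mu_X\le1/\chi$.

Conversely, let $S$ have margin $\mu>0$, and apply Lemma A.1. Extend the patterns underlying $x^1,\dots,x^k$ to the rows of an invertible matrix $G$ of permitted patterns. Then $\mu n=G^\top\alpha$ for a vector $\alpha$ with $\|\alpha\|_1\ge1/\sqrt d$, since patterns have norm at most $\sqrt d$. Each entry of $\alpha=\mu G^{-\top}n$ has magnitude at most $\mu\chi\sqrt d$. Hence $1/\sqrt d\le\mu\chi d^{3/2}$, that is, $1/\mu\le d^2\chi$. ∎

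## B Proofs for Section 4

### B.1 Proof of Proposition 4.1

Let $\xi_t=-\eta\sum_{k<t}g_k(\theta_k)$ be the auxiliary sequence of Romano et al. (2026). Unrolling the updates, as in their Lemma A.2, gives

$$
\theta_t-\xi_t=\sum_{k<t}\sum_{j\ge t}\gamma_{jk}g_k(\theta_k),\qquad\|\theta_t-\xi_t\|\le\delta L .
$$

Since $u_t-\xi_t=\eta W_{t-1}$,

$$
\theta_t-u_t=(\theta_t-\xi_t)-\eta W_{t-1}. \tag{10}
$$

By (1), $a_t>0$ therefore implies $x_t^\top W_{t-1}\le\delta L/\eta=(K-1)L$.

For (i), expanding the square gives $\|W_t\|^2\le\|W_{t-1}\|^2+4(K-1)L^2+4L^2$. Hence $\|W_T\|\le2L\sqrt{KT}$.

For (ii), each round changes at most one coordinate of $W$. That coordinate can increase only to a value at most $(K+1)L$, and can decrease only to a value at least $-(K+1)L$. Hence $\|W_T\|_\infty\le2KL$.

Both distance bounds now follow from (10) and $\delta L\le K\lambda$. ∎

### B.2 Proof of Corollary 4.2

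The upper bound is Proposition 4.1(i). For the lower bound, take $s=2\lambda/K$ and $D$ as in (9), so that $K/512\le D\le K/256$. Let $T\ge8D$ be a multiple of $2D$, and let $r>0$ be the worst-case value of $R_T$.

Apply Proposition 3.4 to a set of margin $\mu=\min\{1,D\lambda/(8r)\}$. On the resulting sequence, (10) gives

$$
\frac{\lambda\mu T}{8}\le\eta\|W_T\|\le r+\delta L+2\lambda\le r+2K\lambda .
$$

If $\mu=1$, then $r+2K\lambda\ge\lambda T/8$. Otherwise, $r(r+2K\lambda)\ge D\lambda^2T/64$. In both cases,

$$
r\ge\lambda\sqrt{DT}/8-2K\lambda .
$$

This is at least a universal constant times $\lambda\sqrt{KT}$ once $T/K$ is large enough. The worst-case distance is nondecreasing in $T$, so the bound extends to the remaining horizons. ∎

### B.3 Proof of Proposition 4.3

Write $Z=\eta W/(\delta L)$ for the current normalized excess.

**Available moves.** We claim that the adversary can replace $Z$ by $Z+\alpha x$ whenever $x\in X$, $\alpha>0$, and $x^\top(Z+\alpha x)\le1$. By subdividing the move, we may assume that $a=\alpha\delta L/\eta$ is at most $L$.

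First repeat the linear loss $Lx^\top\theta$. This leaves $W$ unchanged, while

$$
\theta_t-\xi_t=\eta\sum_{k<t}\beta^{t-k}g_k(\theta_k)\to\delta Lx .
$$

By (10), $x^\top(\theta_t-u_t)\to\delta L(1-x^\top Z)>0$. Once $x^\top\theta_t>x^\top u_t$, play the loss $a\max\{x^\top\theta-y,0\}$ with $y$ strictly between these two values. This adds $ax$ to $W$, as claimed.

**Doubling.** We show by induction on $j$ that, starting from any $Z$, finitely many moves can set the first $j$ coordinates to any values $\zeta_i$ with $|\zeta_i|<2^{i-1}$, leaving the other coordinates unchanged. For $j=1$, one move along $\pm e_1$ suffices.

For $j\ge2$, suppose $Z_j<\zeta_j$; the opposite case is symmetric. Because $1-\zeta_j>1-2^{j-1}$, we can choose $h>0$ such that $(\zeta_j-Z_j)/h$ is an integer and

$$
1-\zeta_j-(j-1)h>1-2^{j-1}=-\sum_{i<j}2^{i-1}.
$$

By the induction hypothesis, we can make the first $j-1$ coordinates sum to at most the left-hand side. The move $Z\mapsto Z+hw_j$ is then available, since $Z_j+h\le\zeta_j$ gives $w_j^\top(Z+hw_j)\le1\le\|w_j\|$. Alternate these two steps until $Z_j=\zeta_j$, and then set the first $j-1$ coordinates to their targets. This completes the induction.

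In particular, $Z_d$ can be brought arbitrarily close to $2^{d-1}$. From then on, play the zero loss. By (10), $\theta_t-u_t\to-\delta LZ$, and $\delta L=\lambda\beta/(1-\beta)$. ∎
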